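# Threshold Queries for Mutual Information: A Dichotomy under the Orthogonal Vectors Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic query in data exploration asks which pairs among $d$ attributes have Mutual Information (MI) above a threshold $\tau$. Iterative estimators make each pair cheaper, but they still visit all pairs. In this article, we study when this quadratic scan can be avoided. We consider attributes with $m$ values, for large $m$, and thresholds $1/m\le\tau\le(\frac12-\eta)\log m$ for fixed $\eta>0$. Pairs that are of no interest have MI at most a background level $\lambda$. If $\tau/\lambda\ge m^{\gamma}$ for a fixed $\gamma\in(0,1]$, we give a randomized algorithm that detects a dependent pair with exponent $2-\Omega(\gamma^2)$ in $d$. If $\tau/\lambda=m^{o(1)}$, we prove that the optimal exponent tends to 2 as $m$ grows, assuming the Orthogonal Vectors Hypothesis (OVH). So under OVH, even a pair that shares almost half of its entropy is hard to find among pairs whose MI tends to zero. We show that this lower bound is equivalent to OVH. Under OVH, we also prove a near-quadratic lower bound for the KSG estimator on $n$ continuous samples, even for telling values close to zero from values of at least $\frac17\log n$.

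## 1 INTRODUCTION

*Motivation.* MI captures arbitrary dependencies, which makes it a common tool for screening attribute pairs. Vollmer and Böhm [25] observed that screening rarely needs exact values. Their iterative estimator IMIE stops working on a pair once the pair is clearly above or below a threshold, and it only stores information on individual attributes. The number of pairs it inspects remains quadratic.

For linear correlation, this cost is avoidable. Given any two fixed thresholds, one can find the pairs above the larger one in subquadratic time, as long as few pairs exceed the smaller one in absolute value [14, 24]. The following scenarios call for the same guarantee for MI.

*Scenario 1.* An archive holds a very large number of sensor channels. An analyst expects that nearly all pairs are almost independent and that a few are strongly coupled. Every single pair is then an easy case for an iterative estimator. The analyst would like the whole query to be easy as well.

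*Scenario 2.* A feature store receives a new target attribute and must return a stored attribute that is informative about it. The operator is willing to build an expensive index if queries then take sublinear time.

*Challenges.* Fast correlation search evaluates many inner products at once. MI is not an inner product. Its quadratic proxies, such as the $\chi^2$ statistic, can be dominated by a few cells that carry almost no information. An algorithm must tolerate such cells.

Lower bounds face other obstacles. Known reductions for Hamming distance [20] separate values that are very close, whereas the gaps in our scenarios are huge. These reductions also control only the pairs across two lists. In a table, *every* pair but the wanted ones must be almost independent.

*Contributions.* We determine when threshold queries are subquadratic, for thresholds up to almost half of the maximal MI and assuming OVH.

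*Subquadratic Search.* In Section 4 we treat tables with $m$ values per attribute, for large $m$, and thresholds $\tau\ge1/m$. We list all pairs with MI at least $\tau$ in subquadratic time, provided that few pairs exceed $\tau m^{-\gamma}$. The exponent depends only on $\gamma$, and there is no stochastic assumption on the data (Theorem 4.2).

*Lower Bound.* In Section 5 we prove that, under OVH, a polynomial ratio between threshold and background is necessary for $1/m\le\tau\le(\frac12-\eta)\log m$ (Theorem 5.5). The same holds for indexes built in polynomial time (Corollary 5.8). In this range, the absolute strength of the dependency does not help. We also show that the lower bound is false if OVH is false (Theorem 5.7).

*Continuous Data.* In Section 6 we transfer the lower bound to the KSG estimator [16], whose value IMIE approximates (Theorem 6.2). It applies to all randomized algorithms, however they share work or budget time between pairs.

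## 2 RELATED WORK

Threshold queries connect MI estimation with similarity search. We review both and name the ideas that we borrow.

*MI for Many Pairs.* IMIE [25] samples the pointwise terms of the KSG. Wang and Ding [26] and Chen and Wang [8] sample rows to filter by empirical MI. Qiu et al. [19] share computations between pairs. All of these lower the cost per pair. We are not aware of an earlier worst-case subquadratic algorithm whose exponent is independent of the alphabet size, or of a lower bound for MI queries with a large gap.

*Correlation Search.* Valiant [24] amplifies inner products by tensoring, adds up groups of vectors, and compares the groups by fast matrix multiplication. Karppa et al. [14] refine this method. Section 4.2 follows the same scheme. The new part is a random score that makes the scheme applicable to MI. Like IMIE, this score uses a few sampled pointwise terms.

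*Hardness of Approximation.* Abboud et al. [2] obtain gap problems from Orthogonal Vectors by enumerating short algebraic certificates, based on a protocol of Aaronson and Wigderson [1]. Williams [28] and Saha et al. [21] use related enumerations over the integers. Rubinstein [20] shortens the certificates with algebraic-geometry codes. Section 5.2 combines his construction with the field embeddings of Cascudo et al. [5].

The closest result to ours is due to Chen [6]. For maximum inner product between two lists of $N$ Boolean vectors of dimension $D$, he shows under OVH that subquadratic approximation is possible exactly for ratios $(D/\log N)^{\Omega(1)}$. Karthik and Manurangsi [15] prove hardness of closest-pair problems within a single list. These results do not give a gap for MI that is a constant fraction of the entropy.

*Structure of Pairwise MI.* Unlike correlation matrices, MI matrices need not be positive semidefinite [13]. In cryptography, Applebaum and Arkis [4] show that long secrets can be conditionally disclosed at a constant rate, whatever the condition is. Our gadget in Section 5.1 exhibits a similar effect. It is built from the classical spinor representation of a Clifford algebra [9].

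## 3 FUNDAMENTALS

We first fix the problem and the hypothesis. Logarithms are natural. Algorithms may be randomized, with error probability at most $1/3$.

*Mutual Information.* A table has $d$ attributes and $n$ rows, and each attribute takes at most $m\ge2$ values. A uniformly random row turns the attributes into random variables. For attributes $X$ and $Y$, let $P$ be their joint distribution and $Q$ the product of its marginals. Then

$$I(X;Y)=H(X)+H(Y)-H(X,Y)=\sum_{x,y}P(x,y)\log\frac{P(x,y)}{Q(x,y)}\le\log m .$$

*Threshold Queries.* Let $0<\lambda<\tau$. The problem $\mathrm{Threshold}(m,\lambda,\tau)$ is to distinguish two kinds of tables:

- every pair of distinct attributes has MI at most $\lambda$;
- some pair of distinct attributes has MI at least $\tau$.

Its *exponent* $\alpha(m,\lambda,\tau)$ is the infimum of all $a$ such that the problem can be solved in time $O(d^a n^{O(1)})$. The hidden constants may depend on $m$, $\lambda$ and $\tau$. Scanning all pairs shows $\alpha\le2$.

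*Estimation.* Let $I'$ be the empirical MI of $s\ge m^8$ independent draws from a distribution on $m\times m$ cells with MI $I$. Then

$$\Pr\left[|I'-I|>m^{-3}\right]\le2\exp\left(-\frac{s}{72\,m^6\log^2s}\right).\tag{1}$$

Indeed, the empirical entropy on $j$ symbols has a bias between $-j/s$ and $0$ [18], so $|\mathbb E I'-I|\le m^2/s\le m^{-3}/2$. Replacing one draw changes each of the three entropies by at most $2(\log s)/s$ [3]. McDiarmid's inequality [17] now gives Equation 1.

*Orthogonal Vectors.* The problem OV asks whether two lists of $N$ Boolean vectors contain an orthogonal pair, with one vector from each list. OVH states that for every $\delta>0$ there is a $c$ such that no randomized algorithm solves OV in dimension $\lceil c\log N\rceil$ in time $O(N^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis [27].

## 4 SUBQUADRATIC SEARCH

In this section we fix $\gamma\in(0,1]$, assume that $m$ is large in terms of $\gamma$, and let $1/m\le\tau\le\log m$. A pair is *strong* if its MI is at least $\tau$, and *weak* if its MI is at most $\tau m^{-\gamma}$. We first design a score for single pairs and then evaluate it on groups.

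### 4.1 Pointwise Scores

Draw $s=m^8$ rows with replacement. Then draw $J=\lceil300(\log m)^2/\tau\rceil\le m^2$ independent *anchors*. An anchor is a pair $(i,j)$ of positions in this sample. With probability $1/2$, the position $i=j$ is uniform. Otherwise, $i$ and $j$ are independent and uniform. All attributes use the same sample and the same anchors.

For attributes $X$ and $Y$, let $P$, $Q$ and $I'$ refer to the sample. Let $R_{ij}=P(x_i,y_j)/Q(x_i,y_j)$, which lies in $[0,s]$. The *score* is

$$S(X,Y)=\sum_{\text{anchors }(i,j)}(R_{ij}-1)^2 .$$

It satisfies $0\le S\le Js^2\le m^{18}$.

The score is an inner product. For one anchor, define $u,v\in\mathbb Q^s$ by

$$u_l=\frac{\mathbf 1[x_l=x_i]}{P(x_i)}-1,\qquad v_l=\frac{\mathbf 1[y_l=y_j]}{P(y_j)}-1 .$$

Then $R_{ij}-1=\langle u,v\rangle/s$, so $(R_{ij}-1)^2=\langle u\otimes u,v\otimes v\rangle/s^2$. We concatenate these vectors over all anchors. This gives a *left vector* that depends only on $X$ and a *right vector* that depends only on $Y$. They have dimension at most $m^{18}$, and their inner product is $S(X,Y)$.

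**Lemma 4.1.** *Let $\theta=\gamma/72$. A strong pair satisfies $\Pr[S\ge1]\ge1-2/m$. A weak pair satisfies $\mathbb E[S^\theta]\le m^{-\gamma^2/300}$.*

*Proof.* Let $\tilde S$ be the sum of $\min\{1,(R_{ij}-1)^2\}$ over all anchors. Then $S\ge\tilde S$, with equality whenever $\tilde S<1$.

Fix the sample. The cell $(x_i,y_j)$ of an anchor has distribution $(P+Q)/2$. With $R=P/Q$, we obtain

$$\mathbb E\tilde S=J\sum Q\,g(R),\qquad I'=\sum Q\,f(R),$$

where $g(R)=\frac{1+R}{2}\min\{1,(R-1)^2\}$ and $f(R)=R\log R-R+1$.

From $f''(R)=1/R$ and $\log R\le R-1$, it follows that

$$\frac{(R-1)^2}{2\max\{1,R\}}\le f(R)\le(R-1)^2 .$$

For $R\le2$, this gives $g\le6f$ and $f\le2g$. For $2\le R\le s$, we have $R/8\le f\le R\log s$ and $R/2\le g\le3R/4$. Hence

$$\frac{J\,I'}{2\log s}\le\mathbb E\tilde S\le6J\,I'.\tag{2}$$

By Equation 1, $I'$ is within $m^{-3}$ of the MI in the table with probability at least $1-1/m$.

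For a strong pair, such a sample has $I'\ge\tau/2$. Equation 2 then gives $\mathbb E\tilde S\ge9\log m$. By the Chernoff bound, $\tilde S<1$ has probability at most $1/m$. This proves the first claim.

For a weak pair, such a sample has $I'\le2\tau m^{-\gamma}$, so $\mathbb E\tilde S=O(m^{-\gamma}\log^2m)$. We apply Markov's inequality to $\tilde S$ and add the probability of a bad sample. For large $m$, this gives $\Pr[S>m^{-\gamma/3}]\le m^{-\gamma/2}$. Therefore

$$\mathbb E[S^\theta]\le m^{-\gamma\theta/3}+m^{18\theta-\gamma/2}=m^{-\gamma^2/216}+m^{-\gamma/4}\le m^{-\gamma^2/300}.\qquad\square$$

The mean score of a weak pair can be very large. This is why the lemma uses a fractional moment.

### 4.2 Searching in Groups

Let $\delta=\gamma^2/10^6$, $r=\lfloor\log d/(180\log m)\rfloor$ and $G=\lceil d^{2\delta}\rceil$. Let $\Pi(X,Y)$ be the product of $r$ independent scores. By tensoring, $\Pi$ is an inner product of left and right vectors of dimension at most $m^{18r}\le d^{1/10}$. To *check* a pair, we compute its MI from the table up to an error of $\tau/4$, and we report the pair if the result is at least $3\tau/4$.

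**Algorithm 1: Search**

1. Split the attributes into groups of size at most $G$, using $\lceil d/G\rceil$ groups. Check all pairs within a group.
2. Repeat $\lceil3d^{\delta/2}\log d\rceil$ times:
   - Draw a new $\Pi$. For each group, add up its left vectors and add up its right vectors.
   - With one matrix product, compute $\sum_{X\in\mathcal A,Y\in\mathcal B}\Pi(X,Y)$ for all groups $\mathcal A\ne\mathcal B$.
   - Whenever this sum is at least 1, check all pairs in $\mathcal A\times\mathcal B$.

For the matrix product we use Coppersmith's theorem [10]. It implies that integer matrices of sizes $M\times M^{0.17}$ and $M^{0.17}\times M$ with $b$-bit entries can be multiplied in time $M^{2+o(1)}b^{O(1)}$.

**Theorem 4.2.** *Let $\gamma\in(0,1]$, $\delta=\gamma^2/10^6$, $m\ge m_0(\gamma)$ and $1/m\le\tau\le\log m$. Suppose that $z$ pairs of a table have MI above $\tau m^{-\gamma}$. Algorithm 1 runs in expected time*

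$$O\left((d^{2-\delta}+z\,d^{5\delta})\cdot n\cdot m^{O(1)}\right).$$

*It reports no pair with MI below $\tau/2$. With probability at least $1-1/d$, it reports all pairs with MI at least $\tau$. In particular, $\alpha(m,\lambda,\tau)\le2-\delta$ for $\lambda\le\tau m^{-\gamma}$.*

*Proof.* All scores are nonnegative. So a round checks a given strong pair from two different groups with probability at least $(1-2/m)^r\ge d^{-4/m}\ge d^{-\delta/2}$. The pair is missed in all rounds with probability at most $d^{-3}$.

For a weak pair, independence and Lemma 4.1 give

$$\mathbb E[\Pi^\theta]\le m^{-r\gamma^2/300}\le m\,d^{-\gamma^2/54000}\le m\,d^{-16\delta}.$$

The function $x\mapsto x^\theta$ is subadditive. So if all pairs between two groups are weak, their sum reaches 1 with probability at most $G^2m\,d^{-16\delta}$. Such groups cause $O(m\,d^{2-12\delta})$ checks per round in expectation. All other groups cause $O(z\,d^{4\delta})$ checks.

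After scaling by a power of $s!$, all vector entries are integers with $m^{O(1)}\log d$ bits. Building and multiplying the matrices therefore takes time $d^{2-4\delta+o(1)}m^{O(1)}$ per round. Step 1 needs $O(dG)$ checks. Summing over the rounds gives the time bound.

To solve $\mathrm{Threshold}(m,\lambda,\tau)$, we stop after ten times the bound for $z=0$. We answer yes if a pair has been reported or the time has run out. $\square$

## 5 TIME COMPLEXITY

We now show that the polynomial ratio in Theorem 4.2 is necessary. We first build attributes whose MI depends on a single bilinear equation. We then express OV by such equations and combine both parts.

### 5.1 Attributes That Share Half or Nothing

Let $\mathbb F$ be a field with $q$ elements, let $t\ge2$, and let $K=2^t$. We index the basis vectors $e_U$ of $\mathbb F^K$ by the subsets $U\subseteq\{1,\dots,t\}$. With the sign $\sigma=(-1)^{|\{j\in U:\,j<i\}|}$, we define linear maps by

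$$C_ie_U=\begin{cases}\sigma\,e_{U\cup\{i\}}&i\notin U\\0&i\in U,\end{cases}\qquad A_ie_U=\begin{cases}\sigma\,e_{U\setminus\{i\}}&i\in U\\0&i\notin U.\end{cases}$$

A check on basis vectors gives the classical relations [9]. Each of these $2t$ maps squares to zero. Any two of them anticommute, except that $C_iA_i+A_iC_i=\mathrm{Id}$.

For $v=(a,b)\in\mathbb F^t\times\mathbb F^t$, let $M_v=\sum_i(a_iC_i+b_iA_i)$. For $v'=(a',b')$, let $[v,v']=a\cdot b'+a'\cdot b$. The relations yield

$$M_v^2=(a\cdot b)\,\mathrm{Id},\qquad M_vM_{v'}+M_{v'}M_v=[v,v']\,\mathrm{Id}.\tag{3}$$

We call $v$ *isotropic* if $v\ne0$ and $a\cdot b=0$.

**Lemma 5.1.** *For each isotropic $v$, there is a linear surjection $\pi_v:\mathbb F^K\to\mathbb F^{K/2}$ such that the following holds for uniform $\omega\in\mathbb F^K$ and all isotropic $v,v'$.*

1. *If $[v,v']\ne0$, then $\pi_v(\omega)$ and $\pi_{v'}(\omega)$ are independent.*
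2. *If $[v,v']=0$, then their joint entropy is at most $\frac34K\log q$.*

*Proof.* Let $W_v$ be the kernel of $M_v$. Since $M_v^2=0$, the image of $M_v$ lies in $W_v$. Since $v\ne0$, there is a $v''$ with $[v,v'']=1$. By Equation 3, every $w\in W_v$ equals $M_vM_{v''}w$. So kernel and image coincide, and $\dim W_v=K/2$. Let $\pi_v$ be a linear surjection onto $\mathbb F^{K/2}$ with kernel $W_v$.

The map $(\pi_v,\pi_{v'})$ has kernel $W_v\cap W_{v'}$. If $[v,v']\ne0$, Equation 3 shows that this kernel is trivial. The map is then a bijection, which gives independence.

If $[v,v']=0$, then $M_{v'}$ anticommutes with $M_v$ and thus maps $W_v$ to itself. Its square is zero, so its kernel within $W_v$ has dimension at least $K/4$. Hence $(\pi_v,\pi_{v'})$ has rank at most $3K/4$. $\square$

*Example 5.2.* Let $t=2$ and $\omega=(\omega_\emptyset,\omega_1,\omega_2,\omega_{12})$. The maps $C_1$, $C_2$ and $A_1$ give the attributes $(\omega_\emptyset,\omega_2)$, $(\omega_\emptyset,\omega_1)$ and $(\omega_1,\omega_{12})$. The second attribute shares half of its entropy with each of the others, while the first and the third are independent. The point of Lemma 5.1 is that the shared fraction does not shrink as $t$ grows.

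### 5.2 Short Certificates

Next, we need a code that respects products, has few codewords, and has relative distance close to one. We use the following published facts.

For every prime power $\ell$ and every $j\ge1$, Garcia and Stichtenoth [12] construct a function field over $\mathbb F_{\ell^2}$. Its genus $\mathfrak g$ is less than $\ell^j$, and it is 0 for $j=1$. It has a rational place $P_\infty$ and $(\ell-1)\ell^j$ further explicit rational places, which we call *points*. Let $\mathcal L(s)$ be the Riemann–Roch space of $sP_\infty$. The following properties are standard [23].

- We have $\dim\mathcal L(s)\le s+1$, and a product of two elements of $\mathcal L(s)$ lies in $\mathcal L(2s)$.
- The zeros of a nonzero element of $\mathcal L(s)$ have total degree at most $s$.
- If $s\ge\kappa+2\mathfrak g-1$, elements of $\mathcal L(s)$ can take arbitrary values at any $\kappa$ points.
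- There is a place of every degree $\nu\ge4\mathfrak g+3$ [23, Corollary 5.2.10].

For $\ell\ge7$, the values of a basis of $\mathcal L(s)$ at all points can be computed in time polynomial in the number of points, for $s$ below this number [22].

We write $u\circ u'$ for the coordinatewise product of two vectors.

**Lemma 5.3.** *Let $p$ be a prime, $\nu\ge11$, $q=p^{2\nu}$ and $L\ge\nu\sqrt q$. There are a set $\Omega$ with $|\Omega|\le Lq^2$, a linear space $\mathcal C$ of functions $\Omega\to\mathbb F_q$, an encoding of each $u\in\{0,1\}^L$ as a function $\bar u:\Omega\to\mathbb F_q$, and an additive map $\mathrm{dec}:\mathcal C\to\mathbb F_{p^2}^L$ with the following properties.*

1. *For all $u,u'$, we have $\bar u\bar u'\in\mathcal C$ and $\mathrm{dec}(\bar u\bar u')=u\circ u'$.*
2. *A nonzero element of $\mathcal C$ vanishes on at most a fraction $9/\sqrt q$ of $\Omega$.*
3. *$|\mathcal C|\le p^{2500L}$.*

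*A basis of $\mathcal C$ and both maps can be computed in time $L^{O(1)}+q^{O(\nu)}$.*

*Proof.* We first pack $\kappa=\lfloor\nu/11\rfloor\ge\nu/22$ coordinates into one field element, following [5]. Take $\ell=p$ and the smallest $j$ for which there are at least $\kappa$ points. Either $j=1$ or $\ell^j<\kappa\ell/(\ell-1)$, so the genus is less than $2\kappa$. Fix $\kappa$ points and a place of degree $\nu$, whose residue field is $\mathbb F_q$.

We define a linear map $\mathrm{pack}:\mathbb F_{p^2}^\kappa\to\mathbb F_q$ by interpolating in $\mathcal L(5\kappa)$ at the points and evaluating at the place. Since $\nu>10\kappa$, evaluation at the place is injective on $\mathcal L(10\kappa)$. We invert it on its image, evaluate at the points, and extend linearly. This gives a map with

$$\mathrm{unpack}\left(\mathrm{pack}(u)\,\mathrm{pack}(u')\right)=u\circ u'.$$

Exhaustive search finds two linear maps with this property in time $q^{O(\nu)}$. Applied blockwise, packing turns $u\in\{0,1\}^L$ into $B=\lceil L/\kappa\rceil$ elements of $\mathbb F_q$. Here $\sqrt q\le B\le44L/\nu$.

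We now encode these $B$ elements. Take $\ell=\sqrt q$ and $j\ge1$ with $\ell^j\le B<\ell^{j+1}$. Let $h=\lceil B/\ell^j\rceil$, so that $h\le\ell$ and $B\le h\ell^j\le2B$. Let $\Omega$ be the product of the set of points with $\mathbb F_q$. Its size is at most $\ell Bq\le Lq^2$.

Within $\Omega$, fix a grid of $\ell^j$ points by $h$ field elements, and mark $B$ of its positions. Functions in $\mathcal L(3\ell^j)\otimes\mathbb F_q[\xi]_{<h}$ can take arbitrary values on this grid. Let $\bar u$ be such a function that has the packed elements at the marked positions. Set

$$\mathcal C=\mathcal L(6\ell^j)\otimes\mathbb F_q[\xi]_{<2h}.$$

The map dec unpacks the values at the marked positions. This gives property 1.

A nonzero element of $\mathcal C$ has the form $\sum_if_i\xi^i$ with some $f_i\ne0$. This $f_i$ vanishes on at most a fraction $6/(\ell-1)$ of the points. At any other point, the polynomial in $\xi$ has fewer than $2\ell$ roots among $\ell^2$ values. Since $6/(\ell-1)+2/\ell\le9/\ell$, property 2 follows.

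Finally, $\dim\mathcal C\le2h(6\ell^j+1)\le28B$. So $|\mathcal C|\le q^{28B}\le p^{2464L}$. All remaining computations are linear algebra on the bases from [22]. $\square$

### 5.3 The Reduction

**Lemma 5.4.** *For all $c,\beta,\eta>0$, there are a prime $p$ and a power of two $K\ge64$ with the following property. Let $N$ be large, and let $q=p^{2\nu}\le\log N$ with $\nu\ge11$. Put $\mu=q^{K/2}$. In time $N^{1+\beta+o(1)}$, an OV instance of size $N$ and dimension $\lceil c\log N\rceil$ can be transformed into at most $N^\beta$ tables. Each table has $(\log N)^{O(1)}$ rows and $2N$ attributes, all uniform on $\mu$ values.*

1. *If there is no orthogonal pair, every pair in every table has MI at most $9\mu^{-1/K}\log\mu$.*
2. *Otherwise, some pair in some table has MI at least $(\frac12-\eta)\log\mu$.*

*Proof.* We append to each vector its position in binary, using coordinates in which the other list is zero. This preserves orthogonality and makes the vectors within each list distinct. The dimension is now at most $(c+4)\log N$.

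Let $T$ be a large constant and $p$ a prime with $T<p\le2T$. Put

$$L=\lceil(c+4)(\log N)/T\rceil,\qquad t=3(T+1),\qquad K=2^t .$$

We choose $T$ such that $8t/K\le\eta$ and $2500(c+4)\log(2T)/T<\beta$. For large $N$, Lemma 5.3 applies with $|\mathcal C|\le N^\beta$, and its construction takes time $N^{o(1)}$.

*Certificates.* We pad each vector $x$ with zeros and split it into blocks $x^1,\dots,x^T$ of length $L$. Let $\bar x=(\bar x^1,\dots,\bar x^T)$. For any two vectors, the function $\bar x\cdot\bar y=\sum_i\bar x^i\bar y^i$ lies in $\mathcal C$, and

$$\mathrm{dec}(\bar x\cdot\bar y)=\sum_ix^i\circ y^i .$$

The entries on the right are integers between $0$ and $T<p$. So they all vanish in $\mathbb F_{p^2}$ exactly if $x$ and $y$ are orthogonal. In the same way,

$$\mathrm{dec}\left((\bar x-\bar x')\cdot(\bar x-\bar x')\right)=\sum_i(x^i-x'^i)\circ(x^i-x'^i)\ne0\quad\text{for }x\ne x'.\tag{4}$$

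A *certificate* is an element $\Phi\in\mathcal C$ with $\mathrm{dec}(\Phi)=0$. We build one table for each certificate.

*Tables.* To each $x$ in the first list and each $y$ in the second, we assign a function $v=(a,b):\Omega\to\mathbb F_q^t\times\mathbb F_q^t$. Both $a$ and $b$ consist of three parts of length $T+1$:

$$\begin{aligned}a_x&=(\bar x,\Phi\mid\bar x\cdot\bar x,\ \bar x\mid0),&b_x&=(0\mid1,-\bar x\mid0),\\a_y&=(0\mid0\mid\bar y\cdot\bar y,\ \bar y),&b_y&=(\bar y,-1\mid0\mid1,-\bar y).\end{aligned}$$

These vectors are isotropic at every $\rho\in\Omega$. Multiplying out gives

$$\begin{aligned}[v_x,v_y]&=\bar x\cdot\bar y-\Phi,\\ [v_x,v_{x'}]&=(\bar x-\bar x')\cdot(\bar x-\bar x'),\\ [v_y,v_{y'}]&=(\bar y-\bar y')\cdot(\bar y-\bar y').\end{aligned}$$

All three functions lie in $\mathcal C$. The table has one row for each $(\rho,\omega)\in\Omega\times\mathbb F_q^K$. In this row, the attribute of a vector $z$ has the value $\pi_{v_z(\rho)}(\omega)$. For each fixed $\rho$, every attribute is uniform on $\mu$ values.

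*No orthogonal pair.* In this case no function $\bar x\cdot\bar y$ is a certificate. Together with Equation 4, this shows that $[v_z,v_{z'}]$ is a nonzero element of $\mathcal C$ for any two attributes. By Lemmas 5.3 and 5.1, the two attributes are independent given $\rho$, except for a fraction $9/\sqrt q=9\mu^{-1/K}$ of all $\rho$. With uniform marginals, MI is the relative entropy to the uniform distribution, which is convex. Averaging over $\rho$ proves the first claim.

*An orthogonal pair.* If $x$ and $y$ are orthogonal, then $\Phi=\bar x\cdot\bar y$ is a certificate. In its table, $[v_x(\rho),v_y(\rho)]=0$ for all $\rho$. The pair $(v_x(\rho),v_y(\rho))$ takes at most $q^{4t}$ values. We condition on it and apply Lemma 5.1. The attributes $X$ and $Y$ of $x$ and $y$ thus satisfy $H(X,Y)\le(4t+\frac34K)\log q$. Therefore

$$I(X;Y)\ge\left(\frac K4-4t\right)\log q=\left(\frac12-\frac{8t}K\right)\log\mu .\qquad\square$$

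### 5.4 The Dichotomy

It remains to move this gap to an arbitrary threshold.

**Theorem 5.5.** *Assume OVH. For all $\delta\in(0,1)$ and $\eta\in(0,\frac12)$, there are $\gamma>0$ and $m_0$ such that $\alpha(m,\lambda,\tau)\ge2-\delta$ whenever*

$$m\ge m_0,\qquad\frac1m\le\tau\le\left(\frac12-\eta\right)\log m,\qquad\tau m^{-\gamma}\le\lambda<\tau .$$

*Proof.* Let $c$ be the constant that OVH provides for $\delta/2$. We apply Lemma 5.4 with $c$, $\beta=\delta/4$ and $\eta/2$, and we set $\gamma=1/(2K)$. Given a large $m$, let $q=p^{2\nu}$ be maximal with $\mu=q^{K/2}\le m-1$. Then $\nu\ge11$ and $\mu\ge(m-1)p^{-K}$.

Let $w=\tau/((\frac12-\eta)\log m)\le1$, and fix a rational $u$ with $w\le u^2\le\min\{1,2w\}$. From each table of Lemma 5.4, we generate random rows as follows. We draw a row, keep each entry independently with probability $u$, and replace the other entries by one new symbol. Erasing one variable in this way multiplies MI by $u$. So every pairwise MI is multiplied by $u^2$.

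If there is an orthogonal pair, some MI is now at least

$$\tau\cdot\frac{1-\eta}{1-2\eta}\cdot\frac{\log\mu}{\log m}\ge\tau\left(1+\frac\eta2\right)\ge\tau+m^{-3}.$$

Otherwise, every MI is at most

$$\frac{18\,\tau\,\mu^{-1/K}}{\frac12-\eta}\le\frac{\tau m^{-\gamma}}2\le\lambda-m^{-3}.$$

Both chains hold once $m\ge m_0(\delta,\eta)$.

We replace each table by $m^8\lceil\log N\rceil^2$ such random rows. By Equation 1 and a union bound, all MI values in all tables are preserved up to $m^{-3}$ with probability $1-o(1)$ as $N\to\infty$.

Suppose that $\alpha(m,\lambda,\tau)<2-\delta$. We run the corresponding algorithm $O(\log N)$ times on each table, cutting it off at its time bound, and take the majority. We answer yes if some table is accepted. This solves OV in time $N^{\delta/4+2-\delta+o(1)}=O(N^{2-\delta/2})$, a contradiction. $\square$

Theorems 4.2 and 5.5 together give our main result.

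**Corollary 5.6.** *Assume OVH and fix $\eta\in(0,\frac12)$. Consider parameters with $m_i\to\infty$, $1/m_i\le\tau_i\le(\frac12-\eta)\log m_i$ and $0<\lambda_i<\tau_i$. Then*

$$\limsup_i\alpha(m_i,\lambda_i,\tau_i)<2\quad\Longleftrightarrow\quad\liminf_i\frac{\log(\tau_i/\lambda_i)}{\log m_i}>0 .$$

No weaker hypothesis suffices for the lower bound. We show this with the block-guessing technique used in [7].

**Theorem 5.7.** *If OVH is false, there is a $\delta>0$ such that $\alpha(m,\lambda,\tau)\le2-\delta$ for all $m$ and all $\lambda<\tau$.*

*Proof.* By assumption, there is a $\delta\in(0,\frac12)$ such that OV can be solved in time $O(N^{2-2\delta})$ in every dimension $O(\log N)$. MI is uniformly continuous in the $m^2$ cell probabilities. By Hoeffding's inequality, $s=O(\log d)$ random rows thus preserve all MI values up to $(\tau-\lambda)/3$ with high probability.

We split these rows into blocks of a constant size $b$. A *guess* prescribes a contingency table for each block. For large $b$, there are at most $(b+1)^{m^2\lceil s/b\rceil}=O(d^\delta)$ guesses. We keep those whose tables add up to one with MI above $(\lambda+\tau)/2$.

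For each guess, we use one coordinate per block and per possible content of an attribute on this block. This gives $O(\log d)$ coordinates. The left vector of $X$ marks its own content in each block. The right vector of $Y$ marks all contents that, together with $Y$, do not produce the guessed table. The two vectors are orthogonal exactly if $(X,Y)$ realizes the guess.

To compare only distinct attributes, we split them into two lists once for each bit of their index. This gives $O(d^\delta\log d)$ instances of OV. Solving each of them $O(\log d)$ times takes time $d^{2-\delta+o(1)}$ in total. $\square$

Finally, we return to Scenario 2. An *index* stores $d$ attributes. Given a new attribute, it must tell whether all stored attributes have MI at most $\lambda$ with it, or one has MI at least $\tau$.

**Corollary 5.8.** *Assume OVH. For all $a\ge1$, $\delta\in(0,1)$ and $\eta\in(0,\frac12)$, there are $\gamma>0$ and $m_0$ such that, in the parameter range of Theorem 5.5, no index has construction time $O(d^an^{O(1)})$ and query time $O(d^{1-\delta}n^{O(1)})$.*

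*Proof.* We split a table into groups of $\lceil d^{1/(2a)}\rceil$ attributes and scan the pairs within each group. We build $O(\log d)$ independent indexes per group, query them with all other attributes, and take majorities. This shows $\alpha\le2-\delta/(2a)$, which contradicts Theorem 5.5 applied with $\delta/(4a)$. $\square$

*Takeaway.* Table 1 summarizes the results for discrete data.

| Ratio $\tau/\lambda$ | Exponent as $m\to\infty$ | Assumption |
|---|---|---|
| at least $m^\gamma$, fixed $\gamma\in(0,1]$ | at most $2-\gamma^2/10^6$ | none |
| $m^{o(1)}$ | tends to 2 | OVH holds |
| any ratio above 1 | bounded away from 2 | OVH fails |

Table 1: Threshold queries for $1/m\le\tau\le(\frac12-\eta)\log m$.

## 6 CONTINUOUS DATA

In this section we show that the lower bound does not depend on binning. We use the variant of the KSG [16] on which IMIE is based, with a fixed $k\ge1$.

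Consider $n$ points in the plane without ties. For a point $p$, take its $k$ nearest neighbors in the maximum norm. Let $\Delta_x(p)$ be the largest $x$-distance from $p$ to one of them. Let $n_x(p)$ count the other points within $x$-distance $\Delta_x(p)$ of $p$. We define $\Delta_y(p)$ and $n_y(p)$ likewise. With the digamma function $\psi$, the estimate is

$$\widehat I=\psi(n)+\psi(k)-\frac1k-\frac1n\sum_p\left(\psi(n_x(p))+\psi(n_y(p))\right).\tag{5}$$

### 6.1 The KSG on Jittered Tables

We need an error bound that is uniform over all tables with uniform marginals. The calculation of the mean follows the derivation in [16]. The sensitivity argument is of the kind used in [11, 25].

**Lemma 6.1.** *Let $X$ and $Y$ each be uniform on $\{0,\dots,m-1\}$, with any joint distribution. Let $U$ and $V$ be uniform on $[0,1]$ and independent of each other and of $(X,Y)$. Let $\widehat I$ be computed from $n=m^3$ independent copies of $\left(\frac{X+U}m,\frac{Y+V}m\right)$. If $m$ is large in terms of $k$, then*

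$$\Pr\left[|\widehat I-I(X;Y)|>m^{-1/20}\right]\le e^{-m}.$$

*Proof.* The points have uniform marginals. Their density $w\le m$ is constant on the cells of an $m\times m$ grid, and $I(X;Y)=\mathbb E\log w$.

*Mean.* Let $h=m^{-5/4}$. A point is *good* if its cell has density $w\ge m^{-1/4}$ and its distance to the boundary of the cell is at least $h$. A point is bad with probability at most $5m^{-1/4}$. Each term in Equation 5 is $O(\log m)$. Moreover, $w|\log w|\le m^{-1/4}\log m$ for $w<m^{-1/4}$, and $|\log w|\le\log m$ otherwise. So bad points contribute $O(m^{-1/4}\log m)$ to both $\mathbb E\widehat I$ and $\mathbb E\log w$.

We now condition on a good point $p$. Let $r$ be the distance to its $k$-th neighbor, and let $B$ be the probability mass of the square of radius $r$ around $p$. Then $B$ is distributed as the $k$-th smallest of $n-1$ uniform variables. Hence $\mathbb E\log B=\psi(k)-\psi(n)$ and $\mathbb E\log^2B=O(\log^2m)$.

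If $B<4wh^2$, the square lies within the cell, and $B=4wr^2$. Given such a $B$, one neighbor is uniform on the boundary of the square, and the other $k-1$ are uniform inside. Thus $\{\Delta_x,\Delta_y\}=\{r,rZ\}$, where $Z$ is distributed as the maximum of $k$ uniform variables on $[0,1]$. If $B\ge4wh^2$, let $Z$ be an independent variable with this law. Then $\mathbb E\log Z=-1/k$ and $\mathbb E\log^2Z=O(1)$.

With probability $1-O(m^{-1/8})$, we have

$$m^{-1/8}\le nB\le m^{1/8}\quad\text{and}\quad Z\ge m^{-1/8}.$$

Since $nwh^2\ge m^{1/4}$, this event implies $B<4wh^2$. It also implies

$$2n\Delta_x\ge2nrZ\ge m^{13/16},\qquad2wr=\sqrt{wB}\le m^{-15/16}.$$

The strip counted by $n_x$ has mass $2\Delta_x$, of which $4wr\Delta_x$ lies in the square. Given the neighbors, $n_x-k$ is therefore binomial with $n-1-k$ trials and success probability $2\Delta_x(1-2wr)/(1-B)$. By Chebyshev's inequality, $n_x=2n\Delta_x(1+O(m^{-1/4}))$ with probability $1-O(m^{-5/16})$. The same holds for $n_y$.

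We use $\psi(j)=\log j+O(1/j)$. With probability $1-O(m^{-1/8})$, this gives

$$\psi(n_x)+\psi(n_y)=\log\frac{n^2BZ}{w}+O(m^{-1/4}).\tag{6}$$

The left side and the logarithm on the right have second moments $O(\log^2m)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(m^{-1/16}\log m)$ to their means. We insert the means of $\log B$ and $\log Z$ into Equation 6. The conditional mean of the term of $p$ in Equation 5, including the constants, is then

$$\log w+2(\psi(n)-\log n)+O(m^{-1/16}\log m).$$

It follows that $|\mathbb E\widehat I-I(X;Y)|=O(m^{-1/16}\log m)$.

*Concentration.* We claim that deleting a point $o$ changes the sum in Equation 5 by $O(k\log n)$. At most $4k$ points have $o$ among their $k$ nearest neighbors. Otherwise, $k+1$ of them would lie in one quadrant around $o$, and the one furthest from $o$ would be closer to the other $k$ than to $o$. The terms of these points and of $o$ change by $O(\log n)$ each.

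Every other point $p$ keeps its strips. If its $x$-strip contains $o$, then $\psi(n_x(p))$ falls by $1/(n_x(p)-1)\le2/n_x(p)$. If $p$ is $j$ positions away from $o$ in the $x$-order, then $n_x(p)\ge j$. These changes add up to at most $4\sum_{j\le n}1/j=O(\log n)$. The same holds for $y$, which proves the claim.

Replacing one point thus changes $\widehat I$ by $O(k(\log n)/n)$. By McDiarmid's inequality, $\widehat I$ deviates from its mean by more than $m^{-1/2}$ with probability at most $2\exp(-\Omega(m^2/\log^2m))\le e^{-m}$. $\square$

### 6.2 Threshold Queries for the KSG

**Theorem 6.2.** *Assume OVH and fix $k\ge1$. For every $\delta\in(0,1)$, there is a $\gamma>0$ such that no algorithm with running time $O(d^{2-\delta}n^{O(1)})$ distinguishes the following real-valued tables with $n>e^7$ rows:*

- *every pair of distinct attributes has $\widehat I\le n^{-\gamma}$;*
- *some pair of distinct attributes has $\widehat I\ge\frac17\log n$.*

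*This holds even if $n=(\log d)^{O(1)}$ and all entries have $O(\log d)$ bits.*

*Proof.* Let $c$ be the constant that OVH provides for $\delta/2$. We apply Lemma 5.4 with $\beta=\delta/4$, $\eta=1/20$ and the largest admissible $q\le\log N$. Then $\mu\ge\log^2N$ for large $N$. From each table, we draw $n=\mu^3$ random rows and jitter all entries independently, as in Lemma 6.1.

With probability at least $1-N^3e^{-\mu}=1-o(1)$, every KSG estimate is within $\mu^{-1/20}$ of the corresponding MI. Without an orthogonal pair, all estimates are at most

$$9\mu^{-1/K}\log\mu+\mu^{-1/20}\le n^{-1/(4K)}.$$

With an orthogonal pair, some estimate is at least $0.45\log\mu-1\ge\frac17\log n$. For $\gamma=1/(4K)$, a fast algorithm would therefore refute OVH, exactly as in Theorem 5.5.

The KSG depends only on comparisons between coordinate distances, and there are at most $N^{3+o(1)}$ such comparisons in total. Two different distances, or a distance and zero, are within $N^{-10}$ of each other with probability $O(\mu N^{-10})$. So with high probability, rounding to $O(\log N)$ bits changes no estimate. $\square$

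### 6.3 Discussion

Theorem 6.2 covers every fixed positive threshold. Under OVH, a worst-case method for the query of [25] cannot improve on the quadratic dependence on $d$ by a polynomial factor, even if it only has to recognize very clear cases.

Our results have three limitations. First, they are asymptotic. The constants in Theorem 4.2 are far from practical, and we report no experiments. Second, the algorithm applies to discrete or binned data. For the KSG we prove only the lower bound. Third, the dichotomy does not cover thresholds below $1/m$ or above $(\frac12-\eta)\log m$.

The constant $\frac12$ is the limit of gadgets like ours. Any three variables satisfy $I(X;Y)+I(X;Z)\le H(X)+I(Y;Z)$. So no attribute can share more than half of its entropy with each of two independent attributes. We do not know whether larger thresholds allow a faster search.

## 7 CONCLUSIONS

We have asked when strongly dependent attributes can be found without inspecting all pairs. Under OVH, for large alphabets and thresholds from $1/m$ up to almost half of the maximal MI, the answer depends only on the ratio between threshold and background. A ratio that is polynomial in the alphabet size permits a subquadratic search, and this direction needs no hypothesis. For subpolynomial ratios, the exponent tends to 2, and this statement is equivalent to OVH.

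Under the same hypothesis, the lower bound extends to indexes with polynomial construction time and to the KSG on continuous data. This separates MI from linear correlation, where every fixed gap permits a subquadratic search. It also shows that lowering the cost per pair, as iterative estimators do, is the appropriate goal in the worst case.

## REFERENCES

[1] Scott Aaronson and Avi Wigderson. 2009. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory* 1, 1.

[2] Amir Abboud, Aviad Rubinstein, and Ryan Williams. 2017. Distributed PCP theorems for hardness of approximation in P. In *FOCS*.

[3] András Antos and Ioannis Kontoyiannis. 2001. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms* 19.

[4] Benny Applebaum and Barak Arkis. 2018. On the power of amortization in secret sharing: d-uniform secret sharing and CDS with constant information rate. In *TCC*.

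[5] Ignacio Cascudo, Ronald Cramer, Chaoping Xing, and Chen Yuan. 2018. Amortized complexity of information-theoretically secure MPC revisited. In *CRYPTO*.

[6] Lijie Chen. 2018. On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*. arXiv:1802.02325.

[7] Lijie Chen and Ryan Williams. 2019. An equivalence class for orthogonal vectors. In *SODA*.

[8] Xingguang Chen and Sibo Wang. 2021. Efficient approximate algorithms for empirical entropy and mutual information. In *SIGMOD*.

[9] Claude Chevalley. 1954. *The Algebraic Theory of Spinors*. Columbia University Press.

[10] Don Coppersmith. 1982. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing* 11, 3.

[11] Weihao Gao, Sewoong Oh, and Pramod Viswanath. 2018. Demystifying fixed k-nearest neighbor information estimators. *IEEE Transactions on Information Theory* 64, 8.

[12] Arnaldo Garcia and Henning Stichtenoth. 1996. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory* 61, 2.

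[13] Sune K. Jakobsen. 2013. Mutual information matrices are not always positive semi-definite. arXiv:1307.6673.

[14] Matti Karppa, Petteri Kaski, and Jukka Kohonen. 2018. A faster subquadratic algorithm for finding outlier correlations. *ACM Transactions on Algorithms* 14, 3.

[15] Karthik C. S. and Pasin Manurangsi. 2019. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. In *ITCS*.

[16] Alexander Kraskov, Harald Stögbauer, and Peter Grassberger. 2004. Estimating mutual information. *Physical Review E* 69, 066138.

[17] Colin McDiarmid. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

[18] Liam Paninski. 2003. Estimation of entropy and mutual information. *Neural Computation* 15, 6.

[19] Peng Qiu, Andrew J. Gentles, and Sylvia K. Plevritis. 2009. Fast calculation of pairwise mutual information for gene regulatory network reconstruction. *Computer Methods and Programs in Biomedicine* 94, 2.

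[20] Aviad Rubinstein. 2018. Hardness of approximate nearest neighbor search. In *STOC*. arXiv:1803.00904.

[21] Barna Saha, Yinzhan Xu, and Christopher Ye. 2026. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887.

[22] Kenneth W. Shum, Ilia Aleshnikov, P. Vijay Kumar, Henning Stichtenoth, and Vinay Deolalikar. 2001. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. *IEEE Transactions on Information Theory* 47, 6.

[23] Henning Stichtenoth. 2009. *Algebraic Function Fields and Codes* (2nd ed.). Springer.

[24] Gregory Valiant. 2015. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62, 2.

[25] Michael Vollmer and Klemens Böhm. 2019. Iterative estimation of mutual information with error bounds. In *EDBT*.

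[26] Chi Wang and Bailu Ding. 2019. Fast approximation of empirical entropy via subsampling. In *KDD*.

[27] Ryan Williams. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.

[28] Ryan Williams. 2018. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In *SODA*.
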